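# How Many Batches Does Averaged Clipping Need? Near-Tight Rates for Private SCO with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) stochastic convex optimization when gradients have only bounded variance and are observed only as batch averages. For this setting, Jin, Zhou, Han, Cheng and Zeng state the excess risk $\tilde O((\sqrt d/(n\epsilon))^{2/7})$. We determine, up to logarithmic factors, the best risk achievable with $K$ data-independent batches, for every $K$ above a polylogarithmic threshold. It is
$$\min\Big\{LR^2,\ \sigma R\sqrt{\frac{d}{n\epsilon\,\min\{K,\sqrt d,n\epsilon\}}}\Big\}.$$
Here $\sigma^2$ is the gradient variance, $L$ is the smoothness of the population risk and $R$ is the initial distance. Thus about $\sqrt d$ batches are necessary and sufficient for the optimal exponent $1/2$. The upper bound holds with high probability, with or without constraints. The lower bound allows secret, weighted and overlapping batches. We also give a one-pass variant, treat strongly convex and non-smooth objectives, and show that adaptively chosen batches must still number $\tilde\Omega(d^{1/4})$.

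## 1 Introduction

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ i.i.d. records and must privately solve
$$\min_{x\in\mathcal X}f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],\qquad \mathcal X\subseteq\mathbb R^d .$$
The excess risk of its output $\hat x$ is $f(\hat x)-f(x^*)$. For privacy parameters $(\epsilon,\delta)$, put
$$\ell=\ln(2/\delta),\qquad \varphi=\sqrt{d\ell}/(n\epsilon).$$

Wang et al. (2020) and Kamath et al. (2022) gave the first guarantees for heavy-tailed gradients. Lowy and Razaviyayn (2023) obtained the rate $\varphi^{4/9}$ in one pass, and Asi et al. (2024) obtained the optimal rate $\varphi^{1/2}$ up to logarithms. The last two methods clip every sample gradient. Their bounds scale with $G_2$, where $G_2^2=\mathbb E\sup_x\|\nabla f(x,\xi)\|^2$, which can be far larger than the variance $\sigma^2$.

Per-sample gradients are expensive, so implementations often clip batch averages instead (Ponomareva et al., 2023). Jin et al. (2022) analysed such a method, AClipped-dpSGD, assuming only bounded variance. They state the risk $\tilde O(\varphi^{2/7})$ and leave lower bounds open.

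User-level private methods can also be run on batch averages, by treating a batch as a user. In this way, the bound of Lowy (2026) gives a trade-off between risk and the number of batches, again in terms of $G_2$. User-level lower bounds do not transfer. An algorithm here has to protect only one record, and it may overlap its batches and keep them secret. This leaves the question: *what is the smallest risk that a private algorithm can reach from $K$ batch averages?*

Our contributions are listed below and compared with earlier work in Table 1.

- **Upper bound.** Under the assumptions of Jin et al., $K$ batches give risk $O(\sigma R(\sqrt{d\ell/(n\epsilon K)}+\sqrt\varphi+\varphi))$, apart from a dimension-free term (Theorem 3). This raises their exponent from $2/7$ to $1/2$ and replaces $G_2$ in the later bounds by $\sigma$.
- **Lower bound.** For every $K$, this trade-off is optimal within a factor $O(\sqrt\ell)$ among all private algorithms that choose their batches without looking at the data (Theorem 7). Adaptively chosen batches obey a weaker polynomial bound (Theorem 8). To our knowledge, these are the first lower bounds in terms of the number of batches under record-level privacy.
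- **Efficiency.** A one-pass variant reaches risk $O(\sigma R\sqrt\varphi+LR^2\varphi^2)$ with about $\sqrt{d\ell}$ clipping operations and at most $n\epsilon/2$ sample gradients (Theorem 4).
- **Extensions.** In the strongly convex case we remove the polynomial dependence on the condition number (Theorem 5). In the non-smooth case the rate is the same as in the smooth case (Theorem 6).

**Table 1.** Convex case with $\varphi\le1$, omitting logarithms. The first row takes $L=R=\sigma=1$ and the second takes $LR\asymp G_2$. Lower bounds are capped at $LR^2$.

| Reference | Excess risk | Access to the data |
|---|---|---|
| Jin et al. (2022) | $\varphi^{2/7}$ | $\varphi^{-2/7}$ batches |
| Lowy and Razaviyayn (2023) | $G_2R\,\varphi^{4/9}$ | per sample, one pass |
| Asi et al. (2024) | $G_2R\sqrt\varphi$ | per sample |
| Lowy (2026), batches as users | $G_2R(\sqrt{d/(n\epsilon^2K)}+\sqrt\varphi)$ | $K$ batches |
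| Theorem 3 | $\sigma R(\sqrt{d/(n\epsilon K)}+\sqrt\varphi)$ | $K$ batches |
| Theorem 4 | $\sigma R\sqrt\varphi+LR^2\varphi^2$ | $\sqrt d$ clips, one pass |
| Theorem 7 (lower bound) | $\sigma R(\sqrt{d/(n\epsilon K)}+\sqrt\varphi)$ | $K$ batches |
| Theorem 8 (lower bound) | $\sigma R(\sqrt{d/(n\epsilon K^2)}+\sqrt\varphi)$ | $K$ adaptive batches |

## 2 Preliminaries

Unmarked norms are Euclidean, and $c,C>0$ denote absolute constants. Throughout, $0<\epsilon\le1$ and $\delta,\beta\in(0,1/2)$.

### 2.1 Settings

We use the assumption of Jin et al. (2022).

**Assumption 1.**

1. Each $f(\cdot,\xi)$ is convex, differentiable and non-negative on $\mathbb R^d$.
2. The gradient $\nabla f$ is $L$-Lipschitz, and $\nabla f(x^*)=0$.
3. For every $x$, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

The set $\mathcal X$ is closed and convex, possibly all of $\mathbb R^d$. It contains $x^*$ and a starting point $x^0$. The algorithm knows positive numbers $L$, $\sigma$ and $R\ge\|x^0-x^*\|$. We set
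$$\mathcal W=\{x\in\mathcal X:\|x-x^0\|\le R\},\qquad G=2LR,$$
so that $x^*\in\mathcal W$ and $\|\nabla f\|\le G$ on $\mathcal W$.

**Definition 1 (Batch algorithms).** A *$K$-batch algorithm* draws weight vectors $a^1,\dots,a^K\in\mathbb R^n$ independently of the data. It accesses the data only through finitely many adaptive queries
$$(t,x)\mapsto\sum_{i=1}^n a^t_i\,\nabla f(x,\xi_i).$$
It *reads $Q$ records* if the union of the supports always has size at most $Q$. An *adaptive* $K$-batch algorithm may choose each $a^t$ after seeing earlier answers.

The weights are not released. AClipped-dpSGD with $N$ iterations is an $N$-batch algorithm. Every gradient method is an $n$-batch algorithm.

### 2.2 Differential privacy

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ by the replacement of one record.

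We use basic composition and the following facts. The first three are in Dwork and Roth (2014), and the last is in Balle et al. (2018).

- Adding Laplace noise of scale $\Delta/\epsilon$ to a scalar of sensitivity $\Delta$ is $(\epsilon,0)$-DP.
- Let $\epsilon<1$. Two Gaussians with covariance $s^2I$ whose means are within $\Delta$ satisfy the inequality of Definition 2 if $s\ge\Delta\sqrt{2\ell}/\epsilon$.
- For datasets that differ in $g$ records, an $(\epsilon,\delta)$-DP algorithm satisfies that inequality with parameters $(g\epsilon,\ ge^{(g-1)\epsilon}\delta)$.
- Running a $(1,\delta)$-DP algorithm on $qn$ records sampled without replacement is $(\ln(1+(e-1)q),\ q\delta)$-DP.

## 3 Mean estimation oracle with one clip per batch

Each batch estimates a proximal point from its own averaged gradients. Only this estimate is clipped.

### 3.1 Error of a single batch

Fix $\bar x\in\mathcal W$ and $\lambda>0$. Let $f_S$ be the average loss on a fresh batch $S$ of $m$ records, and put
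$$\psi(x)=\tfrac\lambda2\|x-\bar x\|^2,\qquad F=f+\psi,\qquad \widehat F=f_S+\psi,\qquad u=\arg\min_{\mathcal W}F .$$

**Solver A** starts from $y_1=\bar x$ and iterates $y_{t+1}=\mathrm{Proj}_{\mathcal W}(y_t-\nabla\widehat F(y_t)/(\lambda t))$. It returns the first iterate $y$ with
$$\max_{x\in\mathcal W}\langle\nabla\widehat F(y),y-x\rangle\le\sigma^2/(\lambda m).$$

**Lemma 1.** Solver A stops on every batch, and $\lambda^2\,\mathbb E\|y-u\|^2\le4\sigma^2/m$. This does not use smoothness. If $f$ is $L$-smooth, the bound also holds when the solver is instead stopped after a fixed number of steps, polynomial in $d$, $m$ and $(L+\lambda)R/\sigma$.

**Solver B** is accelerated dual averaging (Xiao, 2010; see also Lan, 2012). Given $1\le T\le m$, it takes $T$ disjoint pieces of $S$, each of size $\lfloor m/T\rfloor$. Let $B_t=t(t+1)/2$ and $y_0=z_0=\bar x$. For $t=1,\dots,T$ it computes
$$p_t=\frac{B_{t-1}y_{t-1}+tz_{t-1}}{B_t},\qquad z_t=\mathrm{Proj}_{\mathcal W}\Big(\bar x-\frac{\sum_{s\le t}s\,g_s}{2L+\lambda B_t}\Big),\qquad y_t=\frac{B_{t-1}y_{t-1}+tz_t}{B_t},$$
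where $g_t$ is the averaged gradient of piece $t$ at $p_t$. It returns $y=y_T$.

**Lemma 2.** Solver B satisfies $\lambda^2\,\mathbb E\|y-u\|^2\le 4L\lambda\|u-\bar x\|^2/T^2+16\sigma^2/m$.

Both lemmas are proved in Appendix A.1.

### 3.2 Private mean estimator

The following estimator is a version of the FriendlyCore filter (Tsfadia et al., 2022; Asi and Liu, 2024) with deterministic weights. Given $y_1,\dots,y_k\in\mathbb R^d$ and $r>0$, define
$$N_i=\#\{j:\|y_j-y_i\|\le2r\},\qquad w_i=\min\{1,(5N_i/k-3)_+\},\qquad W=\sum_iw_i,\qquad \bar y=\frac1W\sum_iw_iy_i,$$
with $\bar y=0$ if $W=0$. Multiplication by $w_i$ is the only clipping operation applied to batch $i$.

The estimator $\mathrm{Agg}_r$ returns $\perp$ if $W+\mathrm{Lap}(12)<0.6k$. Otherwise it returns $\bar y+\mathcal N(0,s^2I)$ with $s=200r\sqrt\ell/k$.

**Theorem 1.** Let $k\ge60\ln(6/(\beta\delta))$. Then $\mathrm{Agg}_r$ is $(1,\delta)$-DP in $(y_1,\dots,y_k)$. If the $y_i$ are independent and $\mathbb P(\|y_i-u\|\le r)\ge0.9$ for each $i$, then with probability at least $1-\beta$ it returns a point within $r(6+200\sqrt{d\ell}/k)$ of $u$.

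*Proof.* Replace $y_1$, and mark the new quantities with primes. For $i\ne1$ we have $|w_i-w_i'|\le5/k$. Hence $|W-W'|\le6$, and the test is $(1/2,0)$-DP.

If $W<0.4k$, the test passes with probability at most $e^{-k/60}\le\delta$. The privacy inequality follows in this case.

Suppose $W\ge0.4k$, so that $W'>0$. A point of positive weight has more than $0.6k$ neighbours. Any two such points, from either input, therefore share a neighbour of index other than $1$ and are within $4r$ of each other. In particular each is within $4r$ of $\bar y'$. Thus
$$W\|\bar y-\bar y'\|=\Big\|\sum_i\big[w_i(y_i-\bar y')-w_i'(y_i'-\bar y')\big]\Big\|\le 8r+k\cdot\frac5k\cdot4r=28r .$$
So $\|\bar y-\bar y'\|\le70r/k$, and the Gaussian step costs $(1/2,\delta)$. Composition completes the privacy proof.

For accuracy, Hoeffding's inequality shows that at least $0.8k$ points are within $r$ of $u$, except with probability $e^{-k/50}$. These points have weight $1$, so the test then fails with probability at most $e^{-k/60}$. Every point of positive weight is a neighbour of one of them, so $\|\bar y-u\|\le3r$. Except with probability $\beta/3$, the noise has norm at most
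$$s\big(\sqrt d+\sqrt{2\ln(3/\beta)}\big)\le 200r\sqrt{d\ell}/k+3r .\qquad\square$$

## 4 Convergence of algorithms for DP-SCO

Algorithm 1 combines sample-and-aggregate (Nissim et al., 2007) with localization (Feldman et al., 2020; Davis et al., 2021; Asi et al., 2024). The closest earlier algorithm is the linear-time method of Lowy et al. (2024), which aggregates $\tilde O(1/\epsilon)$ SGD runs per phase for Lipschitz, individually smooth losses.

Set
$$J=\lceil\log_4(4+G\sqrt n/\sigma)\rceil,\qquad k_0=\lceil60\ln(6J/(\beta\delta))\rceil,\qquad K_0=2Jk_0,\qquad \Gamma_K=1+\sqrt{d\ell}/K .$$
The threshold $K_0$ is polylogarithmic.

> **Algorithm 1 (Localized averaged clipping).**
> **Input:** integers $K\ge K_0$ and $m\ge1$ with $Km\le n\epsilon/2$, a solver, and a number $\omega\ge\sigma/\sqrt n$.
> 1. Sample $Km$ records without replacement and split them at random into $K$ batches of size $m$. Put $\zeta=1600\,\Gamma_K\,\omega$.
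> 2. For $j=1,\dots,J$:
>    - Set $\lambda_j=8^j\zeta/R$, $r_j=4\omega/\lambda_j$ and $k_j=\max\{k_0,\lceil2^{-j-1}K\rceil\}$.
>    - Run the solver with $(\bar x,\lambda)=(x^{j-1},\lambda_j)$ on each of $k_j$ unused batches.
>    - Apply $\mathrm{Agg}_{r_j}$ to the results and let $x^j$ be the projection of its output onto $\mathcal W$. If the output is $\perp$, let $x^j=x^{j-1}$.
> 3. Return $x^J$.

There are enough batches, since $\sum_jk_j\le Jk_0+K/2\le K$.

**Theorem 2 (Privacy guarantee).** Algorithm 1 is $(\epsilon,\delta)$-DP with either solver.

*Proof.* A change of one sampled record affects one batch, used in at most one phase $j$. Earlier phases are unaffected. Given $x^{j-1}$, a single input of $\mathrm{Agg}_{r_j}$ changes. Later phases use only $x^j$ and unchanged records. By Theorem 1, the algorithm is $(1,\delta)$-DP in the sample. The sampling ratio is at most $\epsilon/2$, and $\ln(1+(e-1)\epsilon/2)\le\epsilon$. $\square$

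### 4.1 Convex case

**Lemma 3.** Suppose the solver satisfies $\lambda^2\,\mathbb E\|y-u\|^2\le\omega^2$ whenever $\lambda\|u-\bar x\|^2\le16\zeta R$. Then $f(x^J)-f(x^*)\le9\zeta R$ with probability at least $1-\beta$.

*Proof.* Let $u_0=x^*$, and let $u_j$ be the proximal point of phase $j$. We prove by induction that, with probability at least $1-j\beta/J$,
$$\|x^j-u_j\|\le4^{-j}R\qquad\text{and}\qquad f(u_j)-f(x^*)\le8(1-2^{-j})\zeta R .$$
This holds for $j=0$. If it holds for $j-1$, the optimality of $u_j$ gives
$$f(u_j)+\tfrac{\lambda_j}2\|u_j-x^{j-1}\|^2\le f(u_{j-1})+\tfrac{\lambda_j}2\,16^{1-j}R^2\le f(x^*)+8(1-2^{-j})\zeta R .$$
This proves the second claim and shows that $\lambda_j\|u_j-x^{j-1}\|^2\le16\zeta R$.

Given the past, the solver outputs are independent. By Markov's inequality each is within $r_j$ of $u_j$ with probability at least $15/16$. By Theorem 1, except with probability $\beta/J$,
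$$\|x^j-u_j\|\le\frac{4\omega}{\lambda_j}\Big(6+\frac{400\cdot2^j\sqrt{d\ell}}K\Big)\le\frac{2^j\zeta}{\lambda_j}=4^{-j}R .$$
Finally, $f(x^J)-f(u_J)\le G4^{-J}R\le\sigma R/\sqrt n\le\zeta R$. $\square$

Define
$$\Delta(K)=\sqrt{\frac{d\ell}{n\epsilon K}}+\sqrt\varphi+\varphi .$$

**Theorem 3 (Constrained and unconstrained convex case).** Let Assumption 1 hold and let $\min\{K,n\epsilon/2\}\ge K_0$. There is an $(\epsilon,\delta)$-DP $K$-batch algorithm whose output satisfies, with probability at least $1-\beta$,
$$f(\hat x)-f(x^*)\le C\sigma R\Big(\Delta(K)+\sqrt{K_0/(n\epsilon)}\Big).$$
It uses at most $K$ clipping operations and a number of queries polynomial in $n$, $d$ and $LR/\sigma$.

*Proof.* Run Algorithm 1 with Solver A and the parameters
$$K'=\max\big\{K_0,\ \lfloor\min\{K,\sqrt{d\ell},n\epsilon/2\}\rfloor\big\},\qquad m=\lfloor n\epsilon/(2K')\rfloor,\qquad \omega=2\sigma/\sqrt m .\tag{1}$$
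Lemmas 1 and 3 bound the risk by
$$C_1\sigma R\,\Gamma_{K'}/\sqrt m,\qquad C_1=28800.\tag{2}$$
Since $m\ge n\epsilon/(4K')$,
$$\frac{\Gamma_{K'}}{\sqrt m}\le2\sqrt{\frac{K'}{n\epsilon}}+2\sqrt{\frac{d\ell}{n\epsilon K'}}\le C\Big(\Delta(K)+\sqrt{\frac{K_0}{n\epsilon}}\Big).\tag{3}$$
$\square$

**Remark 1.** If $K\ge\sqrt{d\ell}\ge K_0$ and $\varphi\le1$, the risk is $O(\sigma R\sqrt\varphi)$ with no further logarithm. With the stopping rule of Solver A, the variance bound is needed only on $\mathcal W$.

The gain over bounds in terms of $G_2$ can be large. One reason is that $G_2$ can be of order $LR$ even when $\sigma$ is tiny. Another is the supremum inside the expectation. For $f(x,\xi)=\frac{\sqrt d}2\langle\xi,x\rangle^2$ on the unit ball, with $\xi$ uniform on the unit sphere, $\sigma\le1$ while $G_2=\sqrt d$.

**Theorem 4 (One pass).** Let Assumption 1 hold, with convexity required only of $f$. Run Algorithm 1 with Solver B and $\omega=4\sigma/\sqrt m+102400\,\Gamma_KLR/T^2$. With probability at least $1-\beta$,
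$$f(x^J)-f(x^*)\le C\Big(\frac{\Gamma_K\,\sigma R}{\sqrt m}+\frac{\Gamma_K^2LR^2}{T^2}\Big).$$
The algorithm uses at most $K$ clipping operations, $Km$ sample gradients and $JT$ parallel rounds of averaged gradients.

*Proof.* Suppose $\lambda\|u-\bar x\|^2\le16\zeta R$. Then the bound of Lemma 2 is at most
$$102400\,\Gamma_KLR\,\omega/T^2+16\sigma^2/m\le\omega^2 .$$
Apply Lemma 3. $\square$

**Remark 2.** Take $K=\max\{K_0,\lceil\sqrt{d\ell}\rceil\}$, so that $\Gamma_K\le2$. Risk $\alpha\le LR^2$ then takes $O(J\sqrt{LR^2/\alpha})$ rounds and
$$O\Big(K\big(\sigma^2R^2/\alpha^2+\sqrt{LR^2/\alpha}\big)\Big)$$
sample gradients, provided $n\epsilon$ is at least twice that many. If $\sqrt{d\ell}\ge K_0$ and $n\epsilon\ge2K$, the choice $T=m=\lfloor n\epsilon/(2K)\rfloor$ gives risk $O(\sigma R\sqrt\varphi+LR^2\varphi^2)$. Solver B splits its batches, so this variant is a $KT$-batch algorithm in the sense of Definition 1.

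### 4.2 Strongly convex case

Like Jin et al., we use restarts. Let
$$\Lambda=\ln\big(2nd(1+L/\mu+LR/\sigma)\big),\qquad K_1=\lceil C\Lambda^2\ln(\Lambda/(\beta\delta))\rceil,$$
with $C$ large.

**Theorem 5.** Let Assumption 1 hold, let $f$ be $\mu$-strongly convex, and let $\min\{K,n\epsilon/2\}\ge K_1$. There is an $(\epsilon,\delta)$-DP $K$-batch algorithm such that, with probability at least $1-\beta$,
$$f(\hat x)-f(x^*)\le\frac{C\sigma^2}\mu\Big(\Delta(K)^2+\frac{K_1}{n\epsilon}\Big).$$

*Proof.* Define $K'$ and $m$ by (1), with $K_1$ in place of $K_0$, and draw $K'$ batches once. Put $\bar R=32C_1\sigma\Gamma_{K'}/(\mu\sqrt m)$. Let $N\ge1$ be minimal with $4^N\bar R\ge R$, and set $R_t=4^{N-t}\bar R$.

For $t=1,\dots,N$, run Algorithm 1 with Solver A on unused batches. Run $t$ starts from the previous output and has radius $R_{t-1}$ and failure probability $\beta/N$. Its batch budget is the larger of its own threshold $K_0$ and $\lceil2^{t-N-2}K'\rceil$.

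Both $N$ and the value of $J$ in each run are $O(\Lambda)$. The budgets therefore sum to at most $K_1/2+K'/2\le K'$. Privacy follows as in Theorem 2.

If run $t$ starts within $R_{t-1}$ of $x^*$, then (2) bounds its risk by
$$C_1\sigma\cdot4R_t\cdot2^{N-t+2}\,\Gamma_{K'}/\sqrt m=\tfrac\mu2\,2^{N-t}\bar R\,R_t\le\tfrac\mu2R_t^2 .$$
By strong convexity it ends within $R_t$ of $x^*$. The final risk is at most $\mu\bar R^2/2$, and (3) completes the proof. $\square$

**Remark 3.** For $K\ge\sqrt{d\ell}\ge K_1$ and $\varphi\le1$, this is $O(\sigma^2\varphi/\mu)$. The bound stated by Jin et al. has an extra factor $(L/\mu)^2$.

### 4.3 Non-smooth case

**Theorem 6.** Replace the smoothness in Assumption 1 by $\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu$ on $\mathcal W$, where $\nu\in[0,1]$, and set $G=M_\nu(2R)^\nu$. Then Theorem 3 holds, except for its bound on the number of queries.

*Proof.* We still have $\|\nabla f\|\le G$ on $\mathcal W$. Lemma 3 and the first part of Lemma 1 use smoothness in no other way. $\square$

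**Remark 4.** The Hölder parameters enter only through the logarithm $J$. The corresponding bound of Jin et al. contains a term of order $\varphi^{1/7}$.

## 5 Lower bounds

For $n_Q=\min\{n\epsilon,Q\ell\}$, define
$$\Delta_-(K,Q)=\sqrt{\frac d{n_QK}}+\Big(\frac{\sqrt{d\ell}}{n_Q}\Big)^{1/2}+\frac{\sqrt{d\ell}}{n_Q}.$$

**Theorem 7.** Suppose $\delta\le\min\{c,n^{-2}\}$, $n\epsilon\ge\ell$ and $d\ge C\ell$. Fix $K,Q\ge1$ and $L,R,\sigma>0$, and let $\mathcal X=\mathbb R^d$ and $x^0=0$. There is a quadratic loss with the following property. For every $(\epsilon,\delta)$-DP $K$-batch algorithm that reads $Q$ records, some distribution satisfies Assumption 1 and $\|x^*\|\le R$, and gives
$$f(\hat x)-f(x^*)\ge c\min\{LR^2,\ \sigma R\,\Delta_-(K,Q)\}$$
with probability at least $0.9$. For each $0<\mu\le L$, the same holds for a $\mu$-strongly convex loss with the bound $c\min\{\mu R^2,\ \sigma^2\Delta_-(K,Q)^2/\mu\}$.

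**Theorem 8.** Under the same hypotheses, both bounds hold for adaptive $K$-batch algorithms, with $\Delta_-(CK^2\ln(nd),\,n)$ in place of $\Delta_-(K,Q)$.

The proofs are in Appendices A.3 and A.4. They use fingerprinting (Bun et al., 2014; Dwork et al., 2015), the duplication of records from Steinke and Ullman (2016), and rare outliers as in Barber and Duchi (2014) and Narayanan (2023).

The new ingredient is Lemma 4. We give record $i$ a random noise scale $1/b_i$. The lemma shows that, as seen through $K$ linear measurements, a shift of all records can be reproduced cheaply by moving the noisy ones. An accurate algorithm must then depend heavily on those records.

**Lemma 4.** Let $A$ be a fixed matrix with $h$ columns and rank at most $k$. Let $\tau>0$ and $b_i=\tau+E_i/\tau$, where the $E_i$ are independent standard exponentials. Put
$$\Phi_A=\min\Big\{\sum_ib_i|z_i|:\ Az=A\mathbf 1\Big\}.$$
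Then $\mathbb E\,b_i^{-2}\le1$, and

(a) $\mathbb E\,\Phi_A\le h\tau+k/\tau$;

(b) $\mathbb P(\Phi_A>h\tau+t/\tau)\le(4h)^ke^{-t/2}$ for all $t>0$.

The proof is in Appendix A.2. Part (a) counts tight constraints in the manner of the sampling lemma for linear programs (Clarkson, 1995; Gärtner and Welzl, 2001).

**Remark 5.** Assume the hypotheses of Theorems 3 and 7, and $\sqrt{d\ell}\ge K_0$. Returning $x^0$ has risk at most $LR^2/2$, so we obtain the following.

- The two theorems match within $O(\sqrt\ell)$ for every $K\ge K_0$.
- For $K\ge\sqrt{d\ell}$ they match within a constant, at $\min\{LR^2,\sigma R(\sqrt\varphi+\varphi)\}$. For mean estimation with unrestricted access, this rate was known up to logarithms (Lowy, 2026).
- When $\sigma R\sqrt\varphi\ll LR^2$, risk $O(\sigma R\sqrt\varphi)$ requires $\Omega(\sqrt{d/\ell})$ batches, or $\tilde\Omega(d^{1/4})$ adaptive ones.
- Risk $\alpha\ll LR^2$ requires reading $\Omega(\sqrt{d/\ell}\,\sigma^2R^2/\alpha^2)$ records. The first term of the gradient count in Remark 2 is therefore optimal within $O(\ell)$ in this model. Menart and Nikolov (2025) prove an analogous bound $\tilde\Omega(\sqrt d/\alpha)$ for smooth Lipschitz losses.

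**Remark 6.** Jin et al. use $N\approx\varphi^{-2/7}$ batches of size $m\approx N^2$. For very large $d$, Theorem 7 with $K=N$ exceeds their stated risk. The explanation is that their privacy theorem assumes $\epsilon=O(Nm^2/n^2)$. For fixed $L,R,\sigma$ and large $n\epsilon$, their tuning does not meet this condition. Theorem 2 needs no such condition.

## 6 Conclusions

Under bounded variance, about $\sqrt d$ batch averages are as useful for DP-SCO as all $n$ sample gradients. With fewer data-independent batches, the optimal risk grows like $K^{-1/2}$.

Three gaps remain. For small $K$, our bounds differ by a factor $\sqrt\ell$. For adaptive batches, the threshold is only located between $d^{1/4}$ and $d^{1/2}$. We also do not determine the least total number of averaged-gradient queries when repeated queries to one batch are counted.

## Appendix A Missing proofs

### A.1 Proofs of Lemmas 1 and 2

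*Proof of Lemma 1.* Let $\hat u$ minimize $\widehat F$ on $\mathcal W$. Strong convexity of $\widehat F$ and the optimality conditions at $u$ and $\hat u$ give
$$\lambda\|u-\hat u\|^2\le\langle\nabla\widehat F(u)-\nabla\widehat F(\hat u),u-\hat u\rangle\le\langle\nabla f_S(u)-\nabla f(u),u-\hat u\rangle .$$
Since $u$ does not depend on $S$, we get $\lambda^2\mathbb E\|u-\hat u\|^2\le\sigma^2/m$. It remains to prove the same bound for $y-\hat u$.

Let $H=\max_{\mathcal W}\|\nabla\widehat F\|$. It is finite because a differentiable convex function has a continuous gradient. The iterates satisfy
$$\|y_{t+1}-\hat u\|^2\le(1-2/t)\|y_t-\hat u\|^2+H^2/(\lambda t)^2 .$$
By induction, $\|y_{t+1}-\hat u\|^2\le H^2/(\lambda^2t)$. The quantity in the stopping rule is continuous in $y$, vanishes at $\hat u$, and is at least $\lambda\|y-\hat u\|^2$. Hence the solver stops, and then $\lambda^2\|y-\hat u\|^2\le\sigma^2/m$.

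For a fixed number of steps, $t\ge m\,\mathbb EH^2/\sigma^2$ suffices. To bound $\mathbb EH^2$, let $p$ range over the $2d$ points $x^0\pm2\sqrt dR\,e_i$. For $x\in\mathcal W$ and $g=\nabla f_S(x)$, monotonicity of $\nabla f_S$ gives
$$R\|g\|\le\max_p\langle g,p-x\rangle\le3\sqrt dR\max_p\|\nabla f_S(p)\| .$$
Smoothness gives $\mathbb E\|\nabla f_S(p)\|^2\le9dL^2R^2+\sigma^2$. Therefore $\mathbb EH^2\le36d^2(9dL^2R^2+\sigma^2)+8\lambda^2R^2$. $\square$

*Proof of Lemma 2.* Let $b=\lfloor m/T\rfloor$ and $e_t=g_t-\nabla f(p_t)$. The point $z_t$ minimizes over $\mathcal W$ the function
$$\Psi_t(x)=L\|x-\bar x\|^2+\sum_{s\le t}s\big[f(p_s)+\langle g_s,x-p_s\rangle+\psi(x)\big].$$
We have $y_t-p_t=t(z_t-z_{t-1})/B_t$ and $t^2\le2B_t$. Smoothness and convexity then give
$$B_tF(y_t)\le B_{t-1}F(y_{t-1})+t\big[f(p_t)+\langle\nabla f(p_t),z_t-p_t\rangle+\psi(z_t)\big]+L\|z_t-z_{t-1}\|^2 .$$
Also $\Psi_{t-1}(z_t)\ge\Psi_{t-1}(z_{t-1})+L\|z_t-z_{t-1}\|^2$. Hence
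$$B_tF(y_t)-\Psi_t(z_t)\le B_{t-1}F(y_{t-1})-\Psi_{t-1}(z_{t-1})-t\langle e_t,z_t-p_t\rangle .$$

Define $\hat z_t$ like $z_t$, with $\nabla f(p_t)$ in place of $g_t$. It is determined by the past, and $\|z_t-\hat z_t\|\le t\|e_t\|/(\lambda B_t)$. So $\mathbb E[-t\langle e_t,z_t-p_t\rangle]\le2\sigma^2/(\lambda b)$.

Sum over $t$ and use $\mathbb E\Psi_T(z_T)\le\mathbb E\Psi_T(u)\le L\|u-\bar x\|^2+B_TF(u)$. This gives
$$\tfrac\lambda2\,\mathbb E\|y_T-u\|^2\le\mathbb EF(y_T)-F(u)\le\frac{2L\|u-\bar x\|^2}{T^2}+\frac{4\sigma^2}{\lambda bT}.$$
The lemma follows because $bT\ge m/2$. $\square$

### A.2 Proof of Lemma 4

The density of $b_i$ is at most $\tau$, so $\mathbb Eb_i^{-2}\le\tau\int_\tau^\infty b^{-2}\,db=1$. Let $V$ be the row space of $A$. Linear programming duality gives
$$\Phi_A=\max\Big\{\sum_iy_i:\ y\in V,\ |y_i|\le b_i\text{ for all }i\Big\}.$$

(a) Fix $\eta>0$, and let $y$ maximize $\sum_iy_i-\eta\|y\|^2$ over this polytope. Let $y^{(i)}$ be the maximizer when constraint $i$ is removed. These maximizers are unique, and $t_i=|y^{(i)}_i|$ is independent of $b_i$.

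If $t_i\le b_i$, then $y=y^{(i)}$. If $t_i>b_i$, then constraint $i$ is tight at $y$. Indeed, otherwise $y$ would be a local, hence global, maximizer of the relaxed problem. Thus $|y_i|=\min\{b_i,t_i\}$.

For fixed $t$, direct integration gives $\mathbb E\min\{b_i,t\}\le\tau+\mathbb P(b_i<t)/\tau$. It follows that
$$\mathbb E\|y\|_1\le h\tau+\tau^{-1}\,\mathbb E\,\#\{i:|y_i|=b_i\}.$$
Almost surely at most $k$ constraints are tight. This is because, for a set $I$ of $k+1$ indices and any signs, the vector $(\pm b_i)_{i\in I}$ lies in the projection of $V$ onto $\mathbb R^I$ with probability zero. Finally, $\Phi_A\le\|y\|_1+\eta\|b\|^2$. Let $\eta\to0$.

(b) The maximum is attained at a vertex. A vertex solves $y_i=\pm b_i$ for $i\in I$, where $I$ is a set for which the projection $V\to\mathbb R^I$ is bijective. There are at most $(2h)^k$ choices of $I$ and signs.

Fix one choice. The resulting $y\in V$ depends only on $(b_i)_{i\in I}$. Put
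$$S_1=\sum_{i\in I}E_i,\qquad S_2=\sum_{i\notin I}\tau(|y_i|-\tau)_+ .$$
Then $\|y\|_1\le h\tau+(S_1+S_2)/\tau$. Given $(b_i)_{i\in I}$, the vector $y$ is feasible with probability $e^{-S_2}$. The probability that it is feasible and $S_1+S_2>t$ is therefore at most $\mathbb Ee^{(S_1-t)/2}\le2^ke^{-t/2}$. A union bound finishes the proof. $\square$

### A.3 Proof of Theorem 7

We take $c$ small and $C$ large. In particular, $\ell\ge27$ and $k_*=\sqrt{d/\ell}$ is large. Put
$$h=\lceil8n\epsilon/\ell\rceil\le n,\qquad h_0=\min\{h,Q\}\le9n_Q/\ell,\qquad k=\min\{K,h_0\},\qquad c_1=10^{-4}.$$

**Step 1: a random instance.** Draw $\theta\sim\mathcal N(0,\rho^2I_d)$, vectors $Z_1,\dots,Z_h\sim\mathcal N(0,I_d)$ and pairs $(\chi_i,s_i)$, all independently. Set
$$X_i=\chi_i\theta+s_iZ_i .$$
The parameters depend on the size of $k$.

- *Case I: $k\le k_*$.* Let $q=1$, $\chi_i=1$ and $\rho=c_1k_*/(2\sqrt{h_0k})$. Let $s_i=1/b_i$, with $b_i$ as in Lemma 4 for $\tau=\sqrt{k/h_0}$.
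- *Case II: $k>k_*$.* Let $q=c_1k_*/h_0<1$, $\rho=1$ and $s_i=\chi_i\sim\mathrm{Bernoulli}(q)$.

In both cases, $\Delta_0=\rho\sqrt q$ satisfies
$$\Delta_0\ge\frac{c_1k_*}{2\sqrt{h_0\min\{K,h_0,k_*\}}}\ge c\,\Delta_-(K,Q),\qquad h\Delta_0^2\ge c_1^2k_*/4.\tag{4}$$

Given $\theta$, the vectors $X_i-q\theta$ are independent and centred. Also $\mathbb E\|X_i-q\theta\|^2\le2qd$. Let $\bar X$ be the mean of the $X_i$. By Gaussian concentration, Markov's inequality and (4), with probability at least $0.97$,
$$0.9\le\frac{\|\theta\|}{\rho\sqrt d}\le1.1,\qquad \frac1h\sum_i\|X_i-q\theta\|^2\le200qd,\qquad \|\bar X-q\theta\|\le0.1\,q\rho\sqrt d.\tag{5}$$

Fix $\mu\le L$ and $R'\le R$ with $8\mu R'\le\sigma\Delta_0$, and put $\kappa=R'/(2q\rho\sqrt d)$. Take the loss $f(x,\xi)=\frac\mu2\|x-\xi\|^2$, with $\xi$ uniform on the list $\kappa X_1,\dots,\kappa X_h$.

Under (5), the minimizer $x^*=\kappa\bar X$ has norm at most $0.6R'$. The gradient variance is at most $50\mu^2R'^2/\Delta_0^2\le\sigma^2$. So the instance is admissible.

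Write the records as $\xi_j=\kappa X_{\pi(j)}$, where the $\pi(j)$ are independent and uniform on $\{1,\dots,h\}$. Let $M=\hat x/\|\hat x\|$, with $M=0$ if $\hat x=0$.

**Step 2: privacy limits the correlation with each $Z_i$.** Let $n_i=|\pi^{-1}(i)|$. Replacing $Z_i$ by an independent copy changes at most $n_i$ records. Given $\pi$, the resulting direction $M'$ is independent of $Z_i$, so
$$\mathbb P\big(|\langle M',Z_i\rangle|>\sqrt{2\ell}\mid\pi\big)\le2e^{-\ell}=\delta .$$
Apply group privacy conditionally on both datasets and on $Z_i$, and then average. This gives
$$\mathbb P\big(|\langle M,Z_i\rangle|>\sqrt{2\ell}\mid\pi\big)\le\delta e^{n_i\epsilon}+\delta\,n_ie^{(n_i-1)\epsilon}.$$
Since $n_i$ is binomial, $\mathbb Ee^{n_i\epsilon}\le e^{2n\epsilon/h}\le e^{\ell/4}$ and $\mathbb E\,n_ie^{(n_i-1)\epsilon}\le(n/h)e^{\ell/4}$. Summing over $i$,
$$\mathbb P\Big(\max_i|\langle M,Z_i\rangle|>\sqrt{2\ell}\Big)\le2n\delta e^{\ell/4}\le3\delta^{1/4}\le0.01.\tag{6}$$

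**Step 3: the batches confuse $\theta$ with noise.** Define $A\in\mathbb R^{K\times h}$ by $A_{ti}=\sum_{j:\pi(j)=i}a^t_j$, and let $X$ have rows $X_i$. Given $\pi$ and the algorithm's coins, all answers are functions of $AX$, and hence so is $M$. The matrix $A$ is independent of the instance. It has at most $h_0$ nonzero columns and rank at most $k$.

We claim there is a vector $v$, depending only on $(A,\chi,s)$, with
$$A\,\mathrm{diag}(s)\,v=A\chi,\qquad \rho\,\mathbb E\|v\|_1\le c_1k_*.\tag{7}$$
Set $v_i=0$ on the zero columns. On the other columns, proceed as follows.

- In Case I, let $z$ be the minimizer of least Euclidean norm in Lemma 4, and set $v_i=b_iz_i$. Part (a) gives $\mathbb E\|v\|_1\le2\sqrt{h_0k}$.
- In Case II, set $v_i=\chi_i$. Then $\mathbb E\|v\|_1\le qh_0$.

This proves (7). By Markov's inequality,
$$\mathbb P(\rho\|v\|_1>100c_1k_*)\le0.01.\tag{8}$$

Now condition on the coins and on $\pi,\chi,s$, and set
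$$U=\theta-\rho^2\sum_iv_iZ_i .$$
The pair $(U,AX)$ is jointly Gaussian and independent across the $d$ coordinates. Within one coordinate, the covariance between $AX$ and $U$ is $\rho^2A\chi-\rho^2A\,\mathrm{diag}(s)v=0$. So $U$ is independent of $AX$, and hence of $M$. Since $U\sim\mathcal N(0,(\rho^2+\rho^4\|v\|^2)I)$,
$$\mathbb P\big(\langle M,U\rangle>3\rho+3\rho^2\|v\|_1\big)\le0.01.\tag{9}$$

**Step 4: conclusion.** With probability at least $0.94$, (5) holds and none of the events in (6), (8) and (9) occurs. In that case,
$$\langle M,\theta\rangle\le3\rho+(3+\sqrt{2\ell})\rho^2\|v\|_1\le3\rho+200c_1\rho\sqrt d\le0.1\rho\sqrt d .$$
Every non-negative multiple of $M$ is then at distance at least $\sqrt{0.81-0.01}\;q\rho\sqrt d$ from $q\theta$. With (5), this gives $\|\hat x-x^*\|\ge R'/4$. The excess risk is thus at least $\mu R'^2/32$.

By averaging, some fixed instance satisfying (5) has this risk with probability at least $0.9$. For a fixed instance, the records are i.i.d.

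For the convex bound, take $R'=R$ and $\mu=\min\{L,\sigma\Delta_0/(8R)\}$. For the strongly convex bound, take $R'=\min\{R,\sigma\Delta_0/(8\mu)\}$. Both claims now follow from (4). $\square$

### A.4 Proof of Theorem 8

Let $\bar K=CK^2\ln(nd)$, and keep the notation of Appendix A.3 with $Q=n$. If $\bar K\ge\min\{h,k_*\}$, then $\Delta_-(\bar K,n)\le2(\sqrt\varphi+\varphi)$. The claim then follows from Theorem 7, because every adaptive algorithm is an $n$-batch algorithm.

Otherwise use Case I with $k=\bar K$ and $h_0=h$. Steps 1, 2 and 4 are unchanged. We must prove (8) and (9) again, since $A$ now depends on the data.

Given $\pi$ and the coins, the algorithm makes at most $K<h$ adaptive linear measurements of $X$. By orthogonalizing and padding, we may assume that $A$ has exactly $K$ orthonormal rows, each determined by the earlier measurements. Define $v$ from the realized $A$ as before, so that $\|v\|_1=\Phi_A$.

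Condition also on $s$. Each row of $A$ is fixed once the earlier measurements are given. By induction on the rows, the law of $(\theta,Z)$ given the measurements is the same as if the realized $A$ had been fixed in advance. This proves (9).

For (8), condition instead on $\pi$, the coins and $\theta$. Then $A=A(Y)$ is a function of $Y=A\,\mathrm{diag}(s)Z$. Let $p_\Sigma$ be the density of a $K\times d$ matrix with independent $\mathcal N(0,\Sigma)$ columns. By the chain rule, the density of $Y$ at $y$ given $s$ is $p_\Sigma(y)$, where
$$\Sigma=A(y)\,\mathrm{diag}(s)^2A(y)^\top .$$

With probability at least $0.995$, all $E_i\le\ln(200h)$. The eigenvalues of $\Sigma$ then lie in a fixed interval $[a,a']$ with $a'/a\le(1+h\ln(200h))^2$. Round the entries of $\Sigma$ to multiples of $a/(2K^2d)$ and add $aI/(2Kd)$. The resulting matrix $\Sigma'$ satisfies
$$\Sigma\preceq\Sigma'\preceq\Big(1+\frac1{Kd}\Big)\Sigma,\qquad\text{so}\qquad p_\Sigma\le\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{d/2}p_{\Sigma'}\le2p_{\Sigma'} .$$

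All such $\Sigma'$ belong to one fixed set $\mathcal S$ of size $(nd)^{O(K^2)}$. For these $s$, the density of $Y$ is therefore at most $2\sum_{\Sigma'\in\mathcal S}p_{\Sigma'}$, which does not depend on $s$. Apply Lemma 4(b) to $A(y)$ for each fixed $y$, and integrate over $y$:
$$\mathbb P(\Phi_A>h\tau+\bar K/\tau)\le0.005+2|\mathcal S|(4h)^Ke^{-\bar K/2}\le0.01$$
when $C$ is large. Since $\rho(h\tau+\bar K/\tau)=c_1k_*$, this proves (8). $\square$
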